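# Optimal Subtree Raising: A Simpler Proof of Hardness and Tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

Harviainen, Sommer, Sorge, and Szeider showed that optimally pruning a decision tree by subtree raising is NP-complete, stays hard if the domain size $D$ or the number $d$ of features is small, and is solvable in $D^{2d}\cdot|I|^{O(1)}$ time, where $|I|$ is the input size. We give a short, self-contained proof of this classification, including the running-time lower bounds. One construction and one counting inequality replace their three reductions. The inequality says that a leaf receiving $r$ examples with alternating labels makes at least $(r-1)/2$ errors. We also shorten the analysis of their algorithm.

## 1. Introduction

Decision-tree learners such as C4.5 (Quinlan, 1993) first grow a large tree and then shrink it. One operation used for this is *subtree raising*. Harviainen et al. (2025a) determined how difficult it is to apply this operation optimally. Their main result is that neither a small domain nor a small number of features suffices for an efficient algorithm, whereas the two together do.

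Most of the work in their proof concerns the number of features. They treat small output trees and error-free output trees by two long reductions, from Multicolored Clique and from Multicolored Independent Set. Each reduction has a vertex-selection gadget, brings an arbitrary solution into a normal form in several steps, and is then modified to avoid empty leaves. The first was later reused for local search on decision trees (Harviainen et al., 2025b).

We show that both results follow from the same tree. Every solution describes a vertex cover, and each vertex of the cover is paid for with cuts or with errors. It is therefore enough to count. No normal form is needed, and the tree has no empty leaves to begin with. Hardness for binary domains is the smallest case of the same construction.

**Problem statement.** A *raising operation* picks an inner node $v$ and one of its children, and puts the child's subtree in place of the subtree of $v$. Tests and leaf labels stay unchanged. A *pruning* of a tree is the result of zero or more such operations.

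> **Decision Tree Raising** ($\mathrm{DTRais}_=$)
>
> *Instance:* Labeled examples $(E,\lambda)$, a decision tree $T$ with $s$ inner nodes, and integers $k,t\ge0$.
>
> *Question:* Does $T$ have a pruning with exactly $\ell:=s-k$ inner nodes and at most $t$ errors?

The variant $\mathrm{DTRais}_\ge$ asks to remove at least $k$ inner nodes, that is, to keep at most $\ell$.

**Results for raising.** The table lists the statements that make up the classification. Each holds for both variants. Here $\delta_{\max}$ is the largest number of features in which two examples with different labels differ, and restrictions on it are read as upper bounds. Each W[1]-hardness result, for a parameter $x$, also excludes running time $g(x)\cdot|I|^{o(x)}$ under the Exponential Time Hypothesis (ETH).

| Statement | Harviainen et al. (2025a) | This paper |
|---|---|---|
| Algorithm (after preprocessing the examples) | $O(D^{2d}s^3)$ | $O(D^{2d}s^2)$, Theorem 3.1 |
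| NP-complete and W[1]-hard for $k$, with $D=2$, $t=0$ | $\delta_{\max}\le2$ | $\delta_{\max}\le2$, Theorem 4.2 |
| W[1]-hard for $d$, with $t=0$ | $\delta_{\max}\le6$ | $\delta_{\max}\le5$, Theorem 4.3(i) |
| W[1]-hard for $d+\ell$ | $\delta_{\max}\le6$ | $\delta_{\max}\le5$, Theorem 4.3(ii) |

The main simplification is in the last two rows. The algorithm is the dynamic program of Harviainen et al. (2025a), indexed by kept nodes and analyzed more briefly. For $D=2$, our construction specializes to their instance, up to renaming values.

We also take from their reductions the path-shaped tree with a final test on an extra feature, default values, duplicated examples, alternating labels, and two features per color class. Encoding vertices by two oppositely ordered coordinates, and a forbidden pair by one point combining both encodings, appears earlier in Giannopoulos et al. (2012). The binary case is close to the covering reductions of Ordyniak and Szeider (2021). Our contribution is the exchange between cuts and errors in Lemma 4.1, and its use in place of the selection gadgets.

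## 2. Preliminaries

Let $[m]=\{1,\dots,m\}$ and $[0,m]=\{0,\dots,m\}$. The data consist of a multiset $E$ of $n$ *examples* in $\mathbb R^d$, each labeled blue or red by $\lambda$. As in Harviainen et al. (2025a), identical examples are allowed. The value of $e$ in *feature* $i$ is $e[i]$, and $D$ is the largest number of distinct values in one feature.

A *decision tree* is an ordered binary tree with blue and red leaves. Each inner node, or *cut*, carries a test $e[i]\le x$. It sends an example left if the test holds and right otherwise. An example is an *error* if it ends in a leaf of the other color. We write $T_v$ for the subtree rooted at $v$.

*Reasonable trees.* Input trees must be *reasonable*: every leaf receives an example, and its label is a most frequent one among the examples it receives. Our hardness results respect this restriction.

*Relations between parameters.* Let $d_T\le d$ be the largest number of features tested on a root-to-leaf path. Let $D_T$ be the largest number of cuts in one feature on such a path. In a reasonable tree each cut splits the examples reaching it, so each step down a path eliminates a value of the tested feature. Hence $D_T+1\le D$.

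*The source problem.* Independent Set asks whether an $N$-vertex graph has $\kappa$ pairwise nonadjacent vertices. It is NP-hard (Karp, 1972) and W[1]-hard for $\kappa$ (Downey and Fellows, 1995). Under the ETH it has no $g(\kappa)N^{o(\kappa)}$-time algorithm for any computable $g$ (Chen et al., 2006). We use no other external results.

## 3. An Algorithm for Subtree Raising

The examples that reach a node in a pruning are those in a box bounded by its surviving ancestors. The algorithm tabulates all these boxes.

**Theorem 3.1.** *Both $\mathrm{DTRais}_=$ and $\mathrm{DTRais}_\ge$ are solvable in $O\big(((D_T+1)^{2d_T}+n)\,s^2\big)$ time. In particular, $O(D^{2d}s^2)$ time suffices once identical examples have been merged.*

*Proof.* Let $\mathcal P(v)$ be the set of prunings of $T_v$. For a cut $v$ with left child $u$ and right child $w$,

$$
\mathcal P(v)=\mathcal P(u)\cup\mathcal P(w)\cup\{v(A,B):A\in\mathcal P(u),\ B\in\mathcal P(w)\},\tag{1}
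$$

where $v(A,B)$ has root $v$ and subtrees $A,B$. Indeed, the right-hand side consists of prunings of $T_v$, contains $T_v$, and is closed under raising.

**Table.** Each step on the path from the root to $v$ imposes an inequality $e[i]\le x$ or $e[i]>x$. A *box* of $v$ is the solution set of some subset of these inequalities. For such a box $X$, let $Q(v,X,j)$ be the least number of errors on $E\cap X$ of a tree in $\mathcal P(v)$ with exactly $j$ cuts, or $\infty$ if there is none. The entries $Q(\mathrm{root},\mathbb R^d,j)$ answer both problems.

**Recurrence.** At a leaf, $Q(v,X,0)$ counts the examples of the other color in $X$. At a cut whose test defines the half-space $H$, equation (1) gives

$$
Q(v,X,j)=\min\Big\{Q(u,X,j),\ Q(w,X,j),\ \min_{j'+j''=j-1}\big(Q(u,X\cap H,j')+Q(w,X\setminus H,j'')\big)\Big\}.
$$

Every set on the right is a box of the respective child.

**Running time.** Group the inequalities above $v$ by feature and direction. A box is specified by at most one inequality per group, namely its strongest. So the boxes of $v$ form an array with at most $2d_T\le2s$ axes and at most $b:=(D_T+1)^{2d_T}$ cells. Locating a cell takes $O(s)$ time.

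At a leaf, record each example of the other color in the smallest box containing it. Then take prefix sums along each axis, from strongest to weakest. This costs $O((n+b)s)$ per leaf.

At a cut, the recurrence costs $O(s+a_ua_w)$ per box for all $j$ together, where $a_u,a_w$ count the leaves of $T_u,T_w$. As in the folklore analysis of tree knapsack, these products sum to $\binom{s+1}{2}$, because each pair of leaves has one lowest common ancestor. The total is $O((b+n)s^2)$.

Finally, $b\le D^{2d}$, and merging identical examples of equal label leaves at most $2D^d$ weighted examples. ∎

## 4. Hardness Results for Subtree Raising

We first build a tree whose prunings choose a prefix from each of several lists of vertices. The hardness results then follow by choosing the lists.

**Construction.** We are given a graph $G$, an error bound $t$, and lists $L_1,\dots,L_m$ of $p$ distinct vertices each. Every vertex occurs in at least one and at most $\mu$ lists.

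Put $q=2p-1$ and call the numbers in $[q]$ *levels*. Odd levels are blue and even levels are red. The $h$th vertex of a list *sits at level* $2h-1$ of that list.

*The data set.* There is a feature $f\in[m]$ for each list, with default value $q+1$. There is one more feature $*$, with default value $1$. Values not specified below are defaults.

- For each $f\in[m]$ and $j\in[q]$, the *level example* $w_{f,j}$ has value $j$ in feature $f$ and the color of level $j$. If it is blue, it has value $0$ in feature $*$.
- The *red anchor* has only default values. The *blue anchor* has value $0$ in feature $*$.
- For each edge $uv$ there is a blue *edge example*. Whenever $L_f$ contains $u$ or $v$, its value in feature $f$ is the least level of $L_f$ at which one of them sits.

We take each level example once, and each anchor and edge example $t+1$ times.

*The tree.* The cuts of $T$ form a path along right children:

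$$
(1,1),\dots,(1,q),\ (2,1),\dots,(2,q),\ \dots,\ (m,1),\dots,(m,q),\ \text{guard}.
$$

Cut $(f,j)$ tests $e[f]\le j$, and its left child is a leaf with the color of level $j$. The *guard* tests $e[*]\le0$ and has a blue left leaf and a red right leaf. Thus an example that reaches the guard is an error if and only if it is an edge example. To *delete* a cut $(f,j)$ means to raise its right child, which removes just this cut and its leaf.

*Covering vectors.* For $c\in[0,q]^m$, put $|c|=\sum_f c_f$. Let $C(c)$ be the set of vertices that sit at level at most $c_f$ in some list $L_f$. Say that $c$ *catches* an example $e$ if $e[f]\le c_f$ for some $f\in[m]$. Then $c$ catches all edge examples if and only if $C(c)$ is a vertex cover of $G$. In this case we call $c$ *covering*.

**Lemma 4.1.**

*(a) If $c$ is covering, then $T$ has an error-free pruning with exactly $|c|+1$ cuts.*

*(b) If $c$ is covering and all $c_f$ are odd, then $T$ has a pruning with exactly $m+1$ cuts and $(|c|-m)/2$ errors.*

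*(c) If $T$ has a pruning with at most $\ell$ cuts and at most $t$ errors, then some covering vector $c$ satisfies*

$$|c|\le \ell-1+2t.$$

*Proof.* (a) Keep the guard and the cuts $(f,j)$ with $j\le c_f$, and delete the rest. An example that is not caught reaches the guard and is not an edge example, so it is classified correctly. A caught example $e$ ends in the leaf of $(f,e[f])$, where $f$ is the first feature with $e[f]\le c_f$. By construction, level $e[f]$ has the color of $e$.

(b) Keep only the guard and the cuts $(f,c_f)$. Examples that are not caught are classified correctly, as before. Caught examples end in blue leaves. So the errors are the red level examples $w_{f,j}$ with $j\le c_f$, and there are $\sum_f(c_f-1)/2$ of them.

(c) Only the guard separates the two anchors, so losing it causes more than $t$ errors. Every raising operation other than a deletion discards the guard. Hence the pruning arises by deletions.

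Let $c_f$ be the highest level of a kept cut in feature $f$, or $0$ if there is none. An edge example not caught by $c$ would reach the guard and cause $t+1$ errors. So $c$ is covering.

Each of the $|c|$ level examples $w_{f,j}$ with $j\le c_f$ ends in the leaf of the first kept cut $(f,j')$ with $j'\ge j$. The level examples in one such leaf have consecutive levels, so their colors alternate. If there are $r$ of them, at least $(r-1)/2$ are errors. Summing over these at most $\ell-1$ leaves gives $t\ge(|c|-(\ell-1))/2$. ∎

*Reasonableness.* For $c=(q,\dots,q)$, the pruning in the proof of (a) is $T$ itself, so $T$ makes no errors. The leaf of $(f,j)$ receives $w_{f,j}$, and each leaf of the guard receives an anchor. Hence $T$ is reasonable.

*The value of $\delta_{\max}$.* A blue example has at most $2\mu$ non-default values. A red example has at most one, and none if $p=1$. Hence $\delta_{\max}\le2\mu+1$, and $\delta_{\max}\le2\mu$ if $p=1$.

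Parts (a) and (b) give an exact number of cuts, while (c) assumes only an upper bound. The following proofs therefore handle both problem variants at once. We begin with lists of length one.

**Theorem 4.2.** *On instances with $D=2$, $\delta_{\max}\le2$, and $t=0$, both $\mathrm{DTRais}_=$ and $\mathrm{DTRais}_\ge$ are NP-complete, are W[1]-hard for $k$, and have no $g(k)|I|^{o(k)}$-time algorithm under the ETH.*

*Proof.* A sequence of at most $s$ raising operations certifies a yes-instance, so both problems are in NP.

Let $(G,\kappa)$ be an instance of Independent Set with $N\ge\kappa$ vertices. Give each vertex its own list, and set $t=0$ and $k=\kappa$. Then $p=\mu=1$, so $D=2$ and $\delta_{\max}\le2$. Moreover, $\ell=N-\kappa+1$. The covering vectors are the indicator vectors of vertex covers. By Lemma 4.1(a) and (c), a solution exists if and only if $G$ has a vertex cover of size $N-\kappa$, that is, an independent set of size $\kappa$. The reduction is polynomial and has $k=\kappa$, which proves all claims. ∎

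To use few features, we list each class of a vertex partition forwards and backwards. A class minus one vertex is then the union of two prefixes. For example, the bold entries below omit exactly $v_3$.

| Level | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Color | blue | red | blue | red | blue | red | blue |
| Forward list | $\mathbf{v_1}$ | | $\mathbf{v_2}$ | | $v_3$ | | $v_4$ |
| Backward list | $\mathbf{v_4}$ | | $v_3$ | | $v_2$ | | $v_1$ |

**Theorem 4.3.** *On instances with $\delta_{\max}\le5$, both $\mathrm{DTRais}_=$ and $\mathrm{DTRais}_\ge$*

*(i) are W[1]-hard for $d$ and have no $g(d)|I|^{o(d)}$-time algorithm under the ETH, even if $t=0$;*

*(ii) are W[1]-hard for $d+\ell$ and have no $g(d+\ell)|I|^{o(d+\ell)}$-time algorithm under the ETH.*

*Proof.* Let $(G_0,\kappa)$ be an instance of Independent Set with $V(G_0)=\{2,\dots,p-1\}$ and $2\le\kappa\le p-2$.

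**Construction.** We first pass to the usual multicolored form. The graph $G$ has the $N=\kappa p$ vertices $[\kappa]\times[p]$. Distinct vertices $(i,h)$ and $(i',h')$ are nonadjacent exactly if $i\ne i'$ and $h,h'$ are distinct nonadjacent vertices of $G_0$. Then $G$ has an independent set of size $\kappa$ if and only if $G_0$ does. Every such set in $G$ has the form $\{(i,h_i):i\in[\kappa]\}$ with $1<h_i<p$.

For $i\in[\kappa]$, let $L_i$ be the list $(i,1),\dots,(i,p)$ and let $L_{\kappa+i}$ be its reverse. Thus $m=2\kappa$ and $\mu=2$, so $d=2\kappa+1$ and $\delta_{\max}\le5$. Apply the construction with $k=s-\ell$ and

$$
(\ell,t)=
\begin{cases}
(2N-4\kappa+1,\ 0)&\text{for (i)},\\
(2\kappa+1,\ N-3\kappa)&\text{for (ii)}.
\end{cases}
$$

In both cases, $\ell-1+2t=2N-4\kappa$.

**Correctness.** $(\Rightarrow)$ Given an independent set $S=\{(i,h_i):i\in[\kappa]\}$, put

$$c_i=2(h_i-1)-1,\qquad c_{\kappa+i}=2(p-h_i)-1.$$

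These numbers are positive and odd, and $C(c)=V(G)\setminus S$. So $c$ is covering, with $|c|=\kappa(2p-4)=2N-4\kappa$. Lemma 4.1(a) gives a solution for (i), and Lemma 4.1(b) gives one for (ii).

$(\Leftarrow)$ Given a solution, Lemma 4.1(c) yields a covering vector $c$ with $|c|\le2N-4\kappa$. Since vertices sit only at odd levels,

$$
|C(c)|\le\sum_{f=1}^{2\kappa}\frac{c_f+1}{2}=\frac{|c|}{2}+\kappa\le N-\kappa .
$$

The complement of the vertex cover $C(c)$ is therefore an independent set of size at least $\kappa$.

**Lower bounds.** The reduction takes polynomial time. We have $d=2\kappa+1$, and in case (ii) also $d+\ell=4\kappa+2$. As these are linear in $\kappa$, both W[1]-hardness and the ETH bound carry over. ∎

The same instance also gives the companion result of Harviainen et al. (2025a) for $k=0$.

**Proposition 4.4.** *On instances with $k=0$ and $\delta_{\max}\le5$, $\mathrm{DTRais}_\ge$ is W[1]-hard for $d$.*

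*Proof.* Take instance (ii) above, set $k=0$, and replace $T$ by the tree $T^\circ$ in which all cuts at red levels are deleted. The blue leaf of $(f,j)$ receives $w_{f,j}$ and at most one red example, namely $w_{f,j-1}$. Only the anchors reach the guard. So $T^\circ$ is reasonable.

If $G$ has an independent set of size $\kappa$, the solution from Lemma 4.1(b) is a pruning of $T^\circ$. Conversely, a pruning of $T^\circ$ with at most $t$ errors keeps the guard, and all its other cuts have blue leaves. Deleting all but the highest cut in each feature changes no classification. This leaves a pruning of $T$ with at most $2\kappa+1$ cuts and at most $t$ errors, so direction $(\Leftarrow)$ above applies. ∎

## 5. Outlook

Hardness for small output trees and hardness for error-free output trees are two ways of spending the same budget $\ell-1+2t$. This budget grows with the graph, so our reduction cannot keep both $\ell$ and $t$ small. It therefore does not answer the question of Harviainen et al. (2025a) whether subtree raising is fixed-parameter tractable for $d+t+\ell$.
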